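# All Modes for the Price of One: The Minimax Cost of Private Mode Hunting in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the modes of a Gaussian kernel density estimator can be recovered under differential privacy, for arbitrary bounded data in any dimension $d$. Measure height in records, and let $\sigma$ be the noise level that privatizes one count. We prove that adding a single Gaussian field leaves the estimator unchanged, up to a small change of coordinates and an error of order $\sigma\sqrt{H_t}+\sigma^2d/t$ at every height $t$ above a detection threshold. Here $H_t$ is at most of order $\log(n/t)\log\log(n/t)$, whatever the dimension. The cluster tree and all persistence diagrams are recovered at this rate, although every private estimate of the density itself has uniform error of order at least $\sigma\sqrt d$. Under concentrated differential privacy, a lower bound matches the rate up to universal constants, even for finding only the highest mode. No curvature or separation is assumed. We also give a stochastic mean shift, started at the data points, that privately finds the highest mode of unbounded data within logarithmic factors of the optimal error.

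## 1 Introduction

Modes describe a dataset through the places where it concentrates. Their number, their heights and the saddles between them show which groups are present and how distinct those groups are. In practice one smooths the records $X_1,\dots,X_n\in\mathbb R^d$ with a Gaussian kernel,
$$f(x)=\sum_i e^{-\|x-X_i\|^2/2},$$
and climbs $f$ by mean shift from many starting points (Cheng, 1995).

When the records are sensitive, every climb consumes privacy. The DP-GRAMS algorithm (Anonymous, 2026) addresses this by correlating the noise across starting points. Its analysis fixes the dimension and assumes finitely many separated, strongly curved modes. Its experiments, however, reach dimensions 50 and 64, where such asymptotics say little. This leaves open what private mode hunting costs in high dimension, and whether finding all modes costs more than finding one.

We answer both questions. For $t>0$ put
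$$L_t=1+\log_+\frac nt,\qquad D_t=\min\{d,L_t\},\qquad H_t=L_t+D_t\log D_t,$$
$$\eta_t=\sigma\sqrt{H_t}+\frac{\sigma^2d}{t}.\tag{1}$$
Let $F$ be $f$ plus the Gaussian process noise of Hall et al. (2013). We show that, with probability at least $0.99$, there is a diffeomorphism $\Phi$ such that
$$|F(\Phi(x))-f(x)|\le C\eta_{f(x)},\qquad \|\Phi(x)-x\|^2\le C\,\frac{\eta_{f(x)}}{f(x)}$$
wherever $f$ exceeds a detection threshold. Conversely, no private algorithm can locate even one mode of height $t$ with loss $o(\eta_t)$.

For a mode that holds a constant fraction of the data, the relative error is $\sigma/n+\sigma^2d/n^2$. This is the error of one private count plus the squared error of one private mean. An analysis through uniform approximation of $f$ cannot give better than $\sigma\sqrt d/n$.

The reason is geometric. The critical points of $f$ above height $t$ form a set of doubling dimension $O(L_t)$. The noise is therefore small wherever $f$ is flat. Where $f$ is steep, the noise can be absorbed by moving the point slightly.

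To our knowledge, the rate (1) is new as an upper bound and as a lower bound. The closest work is the following.

- **Private mode estimation.** Bhattacharjee and Auddy (2026) extend DP-GRAMS to Hölder densities and prove rates for population modes that are optimal up to logarithms. They work in fixed dimension, under curvature and separation conditions, and initialize from a grid. Our target is instead the estimator $f$ at a given bandwidth.
- **Private density estimation.** Hall et al. (2013) and Wagner et al. (2023) release approximations of $f$. The usual route from these to topological summaries is the sup-norm stability theorem (Cohen-Steiner et al., 2007), which loses $\sigma\sqrt d$.
- **High-dimensional clustering.** For the related densest ball problem, Ghazi et al. (2020) enlarge the radius and lose $\tilde O(\sqrt d/\varepsilon)$ records. Without privacy, Lee et al. (2019) find a mode by a random projection followed by one mean-shift step. We borrow that last step.

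**Organization.** Section 2 fixes notation, Section 3 describes two algorithms, and Section 4 states the results. Section 5 lists what remains open. The supplement contains the proofs.

## 2 Background

Throughout, $C$ and $c$ are positive universal constants that may change from line to line. The constant $C_0$ is universal and is chosen last, large relative to the others.

### 2.1 Kernel Density Estimation

We rescale so that the bandwidth is one. Write $k(x,z)=e^{-\|x-z\|^2/2}$ and $f=\sum_ik(\cdot,X_i)$. Let $M_*=\max f$ and $\Delta(x)=\log(M_*/f(x))$. The function $t\mapsto\eta_t$ is continuous and nonincreasing, and $\eta_{t/2}\le C\eta_t$.

### 2.2 The Mean-Shift Map

Define the weights $w_i(x)=k(x,X_i)/f(x)$, the mean-shift map and its step length:
$$m(x)=\sum_iw_i(x)X_i=x+\nabla\log f(x),\qquad \ell(x)=\|m(x)-x\|.$$
The Jacobian of $m$ is the covariance of the records under $w(x)$. For at most $n$ records,
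$$f(y)\ge f(x)\exp\big(\langle y-x,m(x)-x\rangle-\tfrac12\|y-x\|^2\big),\tag{2}$$
$$\sum_iw_i(x)\|X_i-x\|^2\le2\log\big(n/f(x)\big),\tag{3}$$
$$\mathrm{KL}(w(x)\|w(y))+\mathrm{KL}(w(y)\|w(x))=\langle x-y,m(x)-m(y)\rangle.\tag{4}$$
The first two are Jensen's inequality under $w(x)$, applied to $k(y,X_i)/k(x,X_i)$ and to $1/k(x,X_i)$. The third is a direct computation. Taking $y=m(x)$ in (2) gives $\ell(x)^2\le2\Delta(x)$, and then (2) gives
$$\Delta(y)\le2\Delta(x)+\|y-x\|^2.\tag{5}$$

### 2.3 Differential Privacy

Two datasets are neighbors if they have the same size and differ in one record. An algorithm is $(\varepsilon,\delta)$-DP if its output laws on neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$.

**Definition 2.1.** *An algorithm is $\sigma$-private if, for every $\alpha>1$, the Rényi divergence of order $\alpha$ between its output laws on neighbors is at most $\alpha/(2\sigma^2)$.*

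This is zero-concentrated privacy with parameter $1/(2\sigma^2)$, the guarantee of adding $\mathcal N(0,\sigma^2)$ to a count. We use two facts from Bun and Steinke (2016). Changing $s$ records changes the output law by at most $s^2/(2\sigma^2)$ in KL divergence. For $\varepsilon\le1$ and $\delta\le1/2$, the choice
$$\sigma=2\sqrt{\log(1/\delta)}\,/\varepsilon\tag{6}$$
implies $(\varepsilon,\delta)$-DP.

## 3 Algorithms

**Algorithm 1: Mean shift on one noisy landscape**

*Input:* the records and $\sigma$.

1. Draw a centered Gaussian field $G$ on $\mathbb R^d$ with covariance $k$. Its paths are smooth.
2. Set $F=f+\sqrt2\,\sigma G$.
3. Iterate $x\leftarrow x+\nabla F(x)/F(x)$ from any number of public starting points, or apply any other procedure to $F$.

**Correlated Noise.** Steps 1 and 2 are the mechanism of Hall et al. (2013). DP-GRAMS draws fresh correlated noise at each iteration, whereas here one field serves all starts and all iterations. The field need not be stored. Its values and gradients can be sampled on demand by Gaussian conditioning, in time polynomial in $d$ and the number of evaluations.

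**Starting at the Records.** One may also start a run at each record, provided the runs stay hidden. Round the endpoints to a public grid and apply the thresholded Laplace histogram (Bun et al., 2016). This histogram is $(\varepsilon,\delta)$-DP, and with probability $0.99$ it reports every cell containing at least $C\varepsilon^{-1}\log(n/\delta)$ endpoints.

**Global Search.** Local ascent may miss the highest mode. Our second algorithm finds it, given a public lower bound $M$ on its height.

**Algorithm 2: Stochastic mean shift with resampling**

*Input:* $n\ge2$ records, $\varepsilon$, $\delta$ and $M$. Set
$$b=\frac M2,\quad \beta=\Big\lfloor\frac{\varepsilon M}{100}\Big\rfloor,\quad K=\Big\lceil\frac{20}{\delta}\Big(\frac nb\Big)^{1+\log\beta}\Big\rceil,\quad \varsigma=\frac{C_0\sqrt{\log n\,\log(1/\delta)}}{\varepsilon M}.$$

1. Run $K$ independent chains. In each, set $x_0=0$ and, for $j=1,\dots,\beta$:
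   - compute $s_j=\sum_ik(x_{j-1},X_i)^{1-1/j}$;
   - draw $I_j=i$ with probability $k(x_{j-1},X_i)^{1-1/j}/s_j$;
   - set $x_j=x_{j-1}+(X_{I_j}-x_{j-1})/j$.

   The weight of the chain is $W=\prod_js_j$.
2. Select one chain with probability proportional to $W+b^\beta$. With probability $b^\beta/(W+b^\beta)$, return $\perp$.
3. Otherwise draw $y\sim\mathcal N(x_\beta,I/\beta)$ and return $\hat x\sim\mathcal N(m(y),\varsigma^2I)$.

Each chain starts at a uniformly random record. The point $y$ approximately has density proportional to $f^\beta$. Sampling from a power by replicating latent variables appears in Doucet et al. (2002), and powers of a score are used for private selection by Epasto et al. (2020). The symbol $\perp$ plays the same role as in the sparse selection of Ghazi et al. (2020).

## 4 Theory

Sections 4.1 and 4.2 use one assumption. Section 4.3 does not need it.

**Assumption 1 (Bounded range).** *There are at most $n$ records, all of norm at most $R$, where $R\ge2+\sqrt{2\log n}$. Also $\sigma\ge1$.*

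Let $B$ be the closed ball of radius $2R$ about the origin, so that $f\le1$ outside its interior. The detection threshold $t_0$ is the unique solution of
$$t_0=C_0\,\sigma\sqrt{d\log R+H_{t_0}}.$$

### 4.1 Privacy and Utility Guarantees

Let $N(S,r)$ be the least number of sets of diameter at most $r$ that cover $S$. For $0<t\le n$ and $a\ge0$, define the near-critical set
$$\mathcal C(t,a)=\{x:f(x)\ge t,\ \ell(x)\le a\}.$$

**Lemma 1 (Dimension of the near-critical set).**

*(a) If $r>0$ and $r\ge16a$, every $E\subseteq\mathcal C(t,a)$ of diameter at most $r$ has $N(E,r/2)\le e^{CL_t}$.*

*(b) For $0<r\le1$, $\ \log N(\mathcal C(t,a),r)\le CH_t\log(e/r)+d\log_+(Ca/r)$.*

It follows that the length of the mean-shift step controls the noise.

**Lemma 2 (Noise bound).** *With probability at least $0.99$, $\sup_B|G|\le C\sqrt{d\log R}$ and, for all $x\in\mathbb R^d$,*
$$|G(x)|\le C\big(\sqrt{H_{f(x)}}+\ell(x)\sqrt d\big),\qquad \|\nabla G(x)\|\le C\big(\sqrt{d+H_{f(x)}}+\ell(x)\sqrt d\big).$$

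**Theorem 4.1 (Privacy).** *Algorithm 1 is $\sigma$-private. With $\sigma$ as in (6), the variant started at the records is $(2\varepsilon,2\delta)$-DP.*

The next theorem is our main result.

**Theorem 4.2 (Recovery of the whole landscape).** *Under Assumption 1, the following hold with probability at least $0.99$.*

*(a) There is a smooth diffeomorphism $\Phi$ of $\mathbb R^d$, equal to the identity outside $B$, such that every $x\in B$ with $t:=\max\{f(x),F(\Phi(x))\}\ge t_0$ satisfies*
$$|F(\Phi(x))-f(x)|\le C\eta_t,\qquad\|\Phi(x)-x\|^2\le C\eta_t/t.$$

*(b) Every $y\in B$ with $t:=F(y)\ge t_0$ satisfies*
$$\ell(y)\le C\big(\|\nabla F(y)\|+\sigma\sqrt{d+H_t}\big)/t.$$
*If also $\|\nabla F(y)\|^2\le t\eta_t$, then $|F(y)-f(y)|\le C\eta_t$.*

Part (b) applies at once to every near-stationary point of $F$ above the threshold, however it was found. Each such point is nearly fixed by the true mean shift, and its reported height is accurate. Part (a) shows that no prominent feature is lost or invented.

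**Corollary 4.3 (Cluster tree and persistence).** *On the same event, for every $M\ge t_0$, the functions $\max\{F,M\}$ and $\max\{f,M\}$ on $B$ have cluster trees within interleaving distance $C\eta_M$. Their superlevel persistence diagrams, in every degree, are within bottleneck distance $C\eta_M$.*

### 4.2 Minimax Optimality

Let $\mathcal R(M)$ be the infimum of all $\eta$ for which some $\sigma$-private algorithm returns a point $\hat x$ with
$$\Pr\big[f(\hat x)\ge M_*-\eta\big]\ge0.99$$
on every dataset that satisfies Assumption 1 and has $M_*\ge M$. Define $\mathcal R_{\varepsilon,\delta}(M)$ in the same way for $(\varepsilon,\delta)$-DP algorithms.

**Theorem 4.4 (The cost of privacy).** *Let $\sigma\ge C_0$, let $M$ be an integer with $2t_0\le M\le n/4$, and let $R\ge C_0\sqrt{\log n}\,(n/M)^{1/d}$.*

*(a) We have*
$$c\,\eta_M\le\mathcal R(M)\le C\,\eta_M,$$
*and the maximizer of $F$ on $B$ attains the upper bound.*

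*(b) If $\sigma$ is given by (6), with $\varepsilon\le c$ and $\delta\le n^{-2}$, then*
$$c\Big(\frac{L_M}{\varepsilon}+\frac d{\varepsilon^2M}\Big)\le\mathcal R_{\varepsilon,\delta}(M)\le C\eta_M .$$
*The two sides differ by a factor of at most $C\log(1/\delta)$.*

Thus every term of (1) is necessary, including the iterated logarithm. Theorem 4.2(a) is also sharp. If a private function satisfied it with a sufficiently small constant, then by (5) its maximizer would violate the lower bound.

Supplement B records two further facts. Every $\sigma$-private estimate of $f$ has worst-case uniform error at least $c\sigma\sqrt d$ on $\{f\ge M/2\}$. Modes of height below $c\sigma\sqrt{d\log R}$ cannot be located with loss less than half their height.

### 4.3 Initialization

**Theorem 4.5 (Global guarantee for Algorithm 2).** *Let $\varepsilon\le1$, $\delta\le1/100$ and $C_0\varepsilon^{-1}\log(1/\delta)\le M\le n$. For records anywhere in $\mathbb R^d$, Algorithm 2 is $(\varepsilon,\delta)$-DP and uses $O\big(nd\,(\varepsilon M)^{L_M+1}/\delta\big)$ real operations. If $M_*\ge M$, then with probability at least $0.99$,*
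$$\frac{f(\hat x)}{M_*}\ge1-O\Big(\frac{L_M\log(\varepsilon M)}{\varepsilon M}+\frac{d\log n\,\log(1/\delta)}{\varepsilon^2M^2}\Big).$$

When $M_*\le2M$, this matches Theorem 4.4(b) up to logarithmic factors. The running time is polynomial in $n$, $d$ and $1/\delta$ whenever $M/n$ is bounded below.

## 5 Conclusion

Under concentrated privacy, all modes of a Gaussian kernel density estimator, together with the topology that connects them, cost the same as the highest mode alone. That cost is $\sigma\sqrt{H_t}+\sigma^2d/t$, and one draw of correlated noise attains it.

Three questions remain. We have not determined the exact dependence on $\delta$ under approximate privacy. We can evaluate $F$ efficiently, but we give no efficient way to list all its modes. Finally, our proof of Lemma 1 uses identity (4), so other kernels will need a different argument.

# Supplement

We use Dudley's and Sudakov's inequalities and Gaussian concentration in their standard forms (Vershynin, 2018). Throughout, $Z\sim\mathcal N(0,I_d)$.

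## A Proofs for Section 4.1

### Proof of Lemma 1

Write $L=L_t$.

*A coarse cover.* Let $f(x)\ge t$. By (3) and Markov's inequality, at least half of the weight $w(x)$ lies within distance $2\sqrt L$ of $x$. Each weight is at most $1/t$, so this ball contains at least $t/2$ records. Hence at most $2n/t\le e^L$ such points can be pairwise more than $4\sqrt L$ apart, and
$$N(\{f\ge t\},8\sqrt L)\le e^L.\tag{7}$$

*Part (a).* By (7) we may assume $r<16\sqrt L$. We bound the Gaussian width of $m(E)$ by a change of measure, in the style of Catoni and Giulini (2017). The Gaussian width of a set of gradients also appears in Eldan (2018).

Fix $x_0\in E$. For $x\in E$ we have $\|m(x)-m(x_0)\|\le r+2a\le2r$. So (4) and (3) give
$$\mathrm{KL}(w(x)\|w(x_0))\le2r^2,\qquad\sum_iw_i(x)\|X_i-x_0\|^2\le4L+2r^2\le CL.$$
For $\lambda>0$ put $u_i=\lambda\langle Z,X_i-x_0\rangle-\lambda^2\|X_i-x_0\|^2/2$, so that $\mathbb Ee^{u_i}=1$. The Gibbs variational inequality gives
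$$\sum_iw_i(x)u_i\le\mathrm{KL}(w(x)\|w(x_0))+\log\sum_iw_i(x_0)e^{u_i}.$$
The last term does not depend on $x$, and its mean is at most zero by Jensen's inequality. Taking $\lambda=r/\sqrt L$, we get
$$\mathbb E\sup_{x\in E}\langle Z,m(x)-x_0\rangle\le2r^2/\lambda+C\lambda L\le Cr\sqrt L.$$
Let $E'$ be a maximal $r/4$-separated subset of $E$. The images of its points under $m$ are at least $r/4-2a\ge r/8$ apart. Sudakov's inequality gives $r\sqrt{\log|E'|}\le Cr\sqrt L$. The balls of radius $r/4$ about $E'$ cover $E$.

*Part (b) for $d\ge L$.* Start from (7), and apply (a) while the diameter bound exceeds $\max\{r,16a\}$. This takes at most $\log_2(16\sqrt L/r)$ rounds. If $16a>r$, split each resulting set into $(Ca/r)^d$ sets of diameter $r$. Since $H_t=L\log(eL)$ here, the claim follows.

*Part (b) for $d<L$.* If $f(x)\ge t$, then (2) gives $f\ge te^{-1/32}$ on half of the ball of radius $1/4$ about $x$. Also $\int f\le n(2\pi)^{d/2}$. Comparing volumes, $N(\{f\ge t\},1)\le e^L(C\sqrt d)^d\le e^{CH_t}$. Refining to diameter $r$ adds $d\log(C/r)\le CH_t\log(e/r)$ to the logarithm. ∎

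### Proof of Lemma 2

The canonical metric of $G$ is at most $\min\{\|x-y\|,\sqrt2\}$. For unit vectors $v$, the process $\langle v,\nabla G(x)\rangle$ has variance one and canonical metric at most $\|v-v'\|+\sqrt3\|x-x'\|$. By Dudley's inequality, $|G|$ and $\|\nabla G\|$ have expected supremum at most $C\sqrt d$ on any set of diameter one. Gaussian concentration and a union bound then give, for fixed $S$ and with probability at least $1-e^{-u}$,
$$\sup_S\big(|G|+\|\nabla G\|\big)\le C\sqrt{d+\log N(S,1)+u}.\tag{8}$$
Taking $S=B$ and $u$ a large constant proves the first claim.

Next let $S=\mathcal C(t,a)$. Dudley's inequality and Lemma 1(b) give
$$\mathbb E\sup_S|G|\le C+C\int_0^1\sqrt{\log N(S,r)}\,dr\le C\big(\sqrt{H_t}+a\sqrt d\big),$$
because $\int_0^\infty\sqrt{\log_+(Ca/r)}\,dr$ is a constant multiple of $a$. Lemma 1(b) also gives $\log N(S,1)\le C(H_t+da^2)$.

For integers $i,j\ge0$, take $t=2^{-i}n$, $a=2^j\sqrt{H_t/d}$ and $u=C+H_t+j$. Then $u\le Cda^2$. By concentration and (8), outside an event of probability $2e^{-u}$,
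$$\sup_S|G|\le Ca\sqrt d,\qquad\sup_S\|\nabla G\|\le C(1+a)\sqrt d.$$
Since $H_t\ge i\log2$, these probabilities sum to less than $0.005$.

Given $x$, choose $i$ with $t\in(f(x)/2,f(x)]$, and the least $j$ with $\ell(x)\le a$. Then $x\in\mathcal C(t,a)$ and $a\sqrt d\le C\sqrt{H_{f(x)}}+2\ell(x)\sqrt d$. ∎

### Proof of Theorem 4.1

Replacing a record changes $f$ by $k(\cdot,z)-k(\cdot,z')$, which has squared norm at most $2$ in the reproducing kernel Hilbert space of $k$. By the Cameron–Martin formula, the Rényi divergence of order $\alpha$ is at most $2\alpha/(4\sigma^2)$.

For the variant, fix $F$. Each endpoint then depends on one record only, so the histogram is $(\varepsilon,\delta)$-DP. Adaptive composition finishes the proof. ∎

### Proof of Theorem 4.2

Work on the event of Lemma 2. Put $g=F-f$ and $\psi(x)=\eta_{f(x)}/f(x)$. For large $C_0$ we have $|g|\le t_0/10$ on $B$. The set $\{f>t_0/4\}$ lies in the interior of $B$, and $\psi\le C/C_0$ on it. Since $\sigma\sqrt{H_f}\le f\psi$ and $\sigma\sqrt d\le f\sqrt\psi$, Lemma 2 gives, on that set,
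$$|g|\le Cf\,(\psi+\ell\sqrt\psi),\qquad\|\nabla g\|\le Cf\sqrt\psi\,(1+\ell).\tag{9}$$

*Part (a).* We use the path method of Moser (1965), cut off near the critical points. Let $F_\theta=f+\theta g$ for $\theta\in[0,1]$. Recall that $\|\nabla f\|=f\ell$. Choose a universal $C_1$ large, and then $C_0$ large, so that (9) gives $\|\nabla g\|\le f\ell/2$ on the open set
$$O=\{f>t_0/4,\ \ell>C_1\sqrt\psi\}.$$
Then $\|\nabla F_\theta\|\ge f\ell/2>0$ on $O$.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported in $O$, and equal to one on the compact set $\{f\ge t_0/2,\ \ell\ge2C_1\sqrt\psi\}$. Define
$$v_\theta=-\chi\,g\,\frac{\nabla F_\theta}{\|\nabla F_\theta\|^2}.$$
This vector field is smooth and compactly supported. Its flow $x_0\mapsto x_\theta$ therefore defines a diffeomorphism $\Phi(x_0)=x_1$, which is the identity outside $B$. Along the flow,
$$\frac d{d\theta}F_\theta(x_\theta)=\big(1-\chi(x_\theta)\big)\,g(x_\theta).$$
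On $\{f\ge t_0/2\}$, the condition $\chi<1$ forces $\ell<2C_1\sqrt\psi$, and $\chi>0$ forces $\ell>C_1\sqrt\psi$. So on this set (9) yields
$$|(1-\chi)g|\le C\eta_f,\qquad\|v_\theta\|\le C\sqrt\psi,\tag{10}$$
where the second bound uses $\|v_\theta\|\le2|g|/(f\ell)$ on $O$.

Now let $x_0\in B$ and $t=\max\{F_0(x_0),F_1(x_1)\}\ge t_0$. Follow the path from an endpoint that attains this maximum. At that endpoint $f\ge0.9t$. While $f(x_\theta)\ge t/2$, (10) gives
$$|F_\theta(x_\theta)-t|\le C\eta_t\le t/10,$$
and hence $f(x_\theta)\ge0.8t$. By continuity, $f(x_\theta)\ge t/2$ along the whole path. Integrating the two bounds in (10) proves (a).

*Part (b).* Here $0.9t\le f(y)\le1.1t$. By Lemma 2,
$$f(y)\ell(y)\le\|\nabla F(y)\|+C\sigma\sqrt{d+H_t}+C\sigma\sqrt d\,\ell(y).$$
The last term is at most half of the left side, which proves the bound on $\ell(y)$. If $\|\nabla F(y)\|^2\le t\eta_t$, then $\ell(y)\le C\sqrt{\psi(y)}$, and (9) gives $|g(y)|\le C\eta_t$. ∎

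### Proof of Corollary 4.3

Theorem 4.2(a) gives $|\max\{F\circ\Phi,M\}-\max\{f,M\}|\le C\eta_M$ on $B$. Cluster trees and persistence diagrams are invariant under homeomorphisms of $B$. They are also 1-Lipschitz in the sup norm (Morozov et al., 2013; Cohen-Steiner et al., 2007). ∎

## B Proof of Theorem 4.4

**Upper bounds.** Let $\hat x$ maximize $F$ on $B$. Theorem 4.2(a) gives $F(\hat x)\ge M_*-C\eta_M\ge0.9M$. On the boundary of $B$ we have $F\le1+t_0/10$, so $\hat x$ is interior and $\nabla F(\hat x)=0$. Theorem 4.2(b) then gives $f(\hat x)\ge M_*-C\eta_M$.

**Lemma 3 (Packing).** *Take $N\ge2$ datasets of equal size that pairwise differ in at most $s\le\sigma\sqrt{\log_2N}$ records, and disjoint sets $A_1,\dots,A_N$. No $\sigma$-private algorithm has output laws with $P_j(A_j)\ge0.99$ for all $j$.*

*Proof.* Some $j$ has $P_1(A_j)\le1/N$. Data processing gives $\mathrm{KL}(P_j\|P_1)\ge0.99\log N-0.06\ge0.9\log N$. Privacy gives $\mathrm{KL}(P_j\|P_1)\le s^2/(2\sigma^2)\le0.73\log N$. ∎

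**Lower bound in (a).** We give one construction for each term of $\eta_M$. In each, dataset $j$ is a common base together with $s=\lfloor\sigma\sqrt{\log_2N}\rfloor$ copies of a point $z_j$. Write $f_j$ for its estimator and $A_j=\{f_j\ge\max f_j-\eta\}$. Always $\log N\le C(d+H_M)$, so $s\le M/10$. By Lemma 3 it suffices to show that the sets $A_j$ are disjoint.

*(i) The term $\sigma^2d/M$.* The base is $M$ copies of the origin. The $z_j$ are $1/2$-separated unit vectors, with $N\ge2$ and $\log N\asymp d$.

A law on two points at distance one has variance at most $1/4$, so $\log f_j$ is $3/4$-strongly concave. Its maximizer is $uz_j$, where
$$u=\frac{se^{u-1/2}}{M+se^{u-1/2}}\ge\frac s{3M}.$$
For $\eta\le M/2$, every $x\in A_j$ satisfies $\frac38\|x-uz_j\|^2\le2\eta/M$. The centers $uz_j$ are at least $u/2$ apart. So the $A_j$ are disjoint when $\eta<s^2/(768M)$.

*(ii) The term $\sigma\sqrt{L_M}$.* Let $N=\lfloor n/(2M)\rfloor$, so that $N\ge2$ and $\log N\asymp L_M$. The condition on $R$ provides $N$ points $z_j$ of norm at most $R$ that are $\sqrt{8\log(4n)}$-separated. The base is $M$ copies of each.

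At any $x$, all centers other than a nearest one contribute at most $1/4$ in total. So $f_j(x)\le M+1/4$ unless $z_j$ is the unique nearest center. Since $\max f_j\ge M+s$, the $A_j$ are disjoint when $\eta\le s/2$.

*(iii) The term $\sigma\sqrt{D_M\log D_M}$.* By (ii) we may assume that $D_M$ exceeds a large constant. Put $q=\lfloor D_M/4\rfloor$. Let $\nu$ be uniform on the sphere of radius $3\sqrt q$ in $\mathbb R^q\subseteq\mathbb R^d$, and let $\varphi=\int k(\cdot,z)\,\nu(dz)$ on $\mathbb R^q$.

The probability density $(2\pi)^{-q/2}\varphi$ has second moment $10q$. So half of its mass lies in the ball of radius $\sqrt{20q}$, whose volume is at most $(40\pi e)^{q/2}$. Therefore
$$\max\varphi\ge\tfrac12(20e)^{-q/2}\ge\tfrac12e^{-2q}.$$
On the other hand, $\int e^{\langle x,z\rangle}\nu(dz)\le e^{9\|x\|^2/2}$ gives $\varphi(x)\le e^{-9q/2+4\|x\|^2}$. The radial function $\varphi$ is thus maximized on an entire sphere of radius at least $\sqrt q/2$. On that sphere choose $z_1,\dots,z_N$ pairwise more than $2$ apart, with $\log N\asymp q\log q$.

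We now replace $\frac n2\nu$ by actual records, using discrepancy as in Phillips and Tai (2020). We need the theorem of Bansal et al. (2019). For vectors $v_l$ of norm at most one and numbers $p_l\in[0,1]$, it provides random $\omega_l\in\{0,1\}$ with
$$\mathbb E\exp\Big\langle h,\sum_l(\omega_l-p_l)v_l\Big\rangle\le e^{C\|h\|^2}\quad\text{for all }h.$$

Let $\mathcal H$ be the Hilbert space of $k$. By a second-moment bound in $\mathcal H$, there are $n^2$ points $Y_l$ in the support of $\nu$ whose average kernel is uniformly within $1/n$ of $\varphi$. Apply the theorem with $p_l=1/(2n)$ and $v_l=(k(\cdot,Y_l),1)/\sqrt2\in\mathcal H\oplus\mathbb R$. By Dudley's inequality, some outcome selects at most $n/2+C$ points whose estimator $f_0$ satisfies
$$\big|f_0-\tfrac n2\varphi\big|\le C\sqrt{q\log q}\le s/20$$
on the ball of radius $3\sqrt q$ in $\mathbb R^q$. The last inequality uses $\sigma\ge C_0$. These points form the base.

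Projection onto this ball does not decrease $f_0$, and it strictly increases $\varphi$ at outside points. So the ball contains the $z_j$ and a maximizer of $f_0$. Put
$$P=\tfrac n2\max\varphi\ge\tfrac n4e^{-L_M/2}\ge M.$$
Then $f_j(z_j)\ge P+0.95s$. If $\|x-z_j\|\ge1$, then $f_j(x)\le P+0.05s+e^{-1/2}s\le P+0.66s$. So the $A_j$ are disjoint when $\eta\le s/4$.

All these datasets satisfy Assumption 1 and have $M_*\ge M$. This proves (a).

**Lower bound in (b).** Here $M\ge cC_0(\sqrt d+L_M)/\varepsilon$.

Use construction (ii) with $s=\lfloor(\log N)/(2\varepsilon)\rfloor\ge1$ and $\eta\le s/2$. For an index $j$ with $P_1(A_j)\le1/N$, group privacy gives
$$P_j(A_j)\le e^{s\varepsilon}(1/N+s\delta)\le\tfrac98N^{-1/2}<0.99.$$
This proves the term $L_M/\varepsilon$.

For the other term we use Lemma 5.1 of Bassily et al. (2014). If $\delta=o(1/s)$, then any $(\varepsilon,\delta)$-DP estimate of the mean $\bar v$ of $s$ unit vectors has, on some input, error at least $c\min\{1,\sqrt d/(\varepsilon s)\}$ with probability at least $1/3$.

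Take $s=\lceil\sqrt d/\varepsilon\rceil$ and append $M$ copies of the origin to the input. On $\{\|x\|\le2\}$ the unit vectors carry weight at most $Cs/M$, so $\log f$ is $1/2$-strongly concave there. Outside this ball $f<M/2$. The maximizer satisfies $x_*=m(x_*)$, so $\|x_*\|\le Cs/M$. Each unit vector therefore has weight $e^{-1/2}(1+O(s/M))/M$ at $x_*$.

If $f(\hat x)\ge M_*-\eta$ with $\eta\le M/2$, it follows that
$$\Big\|\frac{\sqrt e\,M}{s}\hat x-\bar v\Big\|\le C\frac{\sqrt{\eta M}}s+C\frac sM.$$
Since $s/M\le C/C_0$, the cited bound forces $\eta\ge cs^2/M$. ∎

**The two facts after Theorem 4.4.** In construction (i), $f_j(z_j)-f_l(z_j)\ge s/10$ for $l\ne j$, and all these values exceed $M/2$. Lemma 3 therefore rules out uniform error below $s/20$ on $\{f\ge M/2\}$.

For the threshold, let dataset $j$ be $M$ copies of $z_j$, where the $z_j$ are at least $(R/3)^d$ points that are $3$-separated. Lemma 3 rules out loss $M/2$ when $M\le\sigma\sqrt{d\log_2(R/3)}$.

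## C Proof of Theorem 4.5

Write $L=L_M$. The running time is $O(K\beta nd)$, and $(n/b)^{1+\log\beta}\le(e\beta)^L$. This gives the stated bound.

**Step 1: the ideal law.** For a chain, put $S=\sum_j\|X_{I_j}-x_\beta\|^2$. The update formula for a sample variance gives
$$S=\sum_j(1-1/j)\|X_{I_j}-x_{j-1}\|^2.$$
So the probability of the tuple $(I_1,\dots,I_\beta)$, multiplied by $W$, equals $e^{-S/2}$. Also
$$\prod_jk(y,X_{I_j})=e^{-S/2}e^{-\beta\|y-x_\beta\|^2/2}.$$
Let $\gamma(dy)=(\beta/2\pi)^{d/2}dy$. Summing over tuples gives
$$\Lambda:=\mathbb EW=\int f^\beta\,d\gamma\ge M_*^\beta,$$
where the inequality is (2) at a maximizer. Hölder's inequality gives
$$s_j\le n^{1/j}f(x_{j-1})^{1-1/j}.\tag{11}$$

Put $U=W+b^\beta$ and $\mu=\mathbb EU$. Using $f\le\max\{M_*,b\}$ in (11), we obtain $U\le\Gamma\mu$ with $\Gamma=2(n/b)^{1+\log\beta}$. For any $h\ge0$, Jensen's inequality over the other $K-1$ chains gives
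$$\mathbb E\,h(\text{selected chain})=K\,\mathbb E\frac{U_1h_1}{\sum_rU_r}\ge\frac K{K-1+\Gamma}\cdot\frac{\mathbb E[Uh]}\mu .$$
So the selected chain is within total variation $\Gamma/K\le\delta/10$ of the chain law reweighted by $U/\mu$. Call the algorithm that uses this reweighted law *ideal*. It returns $\perp$ with probability $b^\beta/\mu$, and $y$ has $\gamma$-density $p=f^\beta/\mu$.

**Step 2: privacy.** Delete one record $z$ and keep all parameters fixed. Mark the resulting objects by $\circ$, and put $w=k(\cdot,z)/f$.

Since $\int k(\cdot,z)^\beta d\gamma=1$, Minkowski's inequality gives $\mu^{1/\beta}\le(\mu^\circ)^{1/\beta}+1$. Also $b^\beta\le\mu^\circ\le\mu$. Hence
$$p^\circ\le(1+1/b)^\beta p,\qquad p\le(1-w)^{-\beta}p^\circ,\qquad m-m^\circ=\frac w{1-w}(z-m).\tag{12}$$
The first two inequalities also hold at $\perp$, with $w=0$.

Consider $y=z+Z/\sqrt\beta$. Put $r_i=\|X_i-z\|$, and let $\xi$ be the maximum of $|\langle Z,X_i-z\rangle|/(r_i\sqrt\beta)$ over $r_i>0$, or zero if there is no such $i$. Because $z$ is a record,
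$$w_i(y)\le\frac{k(y,X_i)}{k(y,z)}\le e^{\xi r_i-r_i^2/2}\le e^{\xi^2-r_i^2/4}.$$
Jensen's inequality applied to $e^{r_i^2/4}$ gives $\|m(y)-z\|^2\le4(\log n+\xi^2)$. The $L^\beta$ norm of $\xi$ is at most $C(1+\sqrt{\log n/\beta})$. So the $L^\beta$ norm of $\|m(y)-z\|$ is at most $A=C\sqrt{\log n}$.

The law of this $y$ is $k(\cdot,z)^\beta\gamma$. Therefore
$$\int w^\beta p\,d\gamma\le b^{-\beta},\qquad\int\big(w\|z-m\|\big)^\beta p\,d\gamma\le(A/b)^\beta.$$
Call $y$ bad if $w(y)>e/b$ or $w(y)\|z-m(y)\|>eA/b$. By Markov's inequality and (12), the bad set has probability at most $4e^{-\beta}\le\delta/20$ under both $p$ and $p^\circ$.

Off the bad set, (12) shows that $p/p^\circ\in[e^{-\varepsilon/4},e^{\varepsilon/4}]$ and $\|m-m^\circ\|\le2eA/b$. Given such a $y$, the Gaussian mechanism makes the two final outputs $(\varepsilon/4,\delta/20)$-indistinguishable.

Deleting a record thus changes the ideal output by $(\varepsilon/2,\delta/10)$ in both directions. A replacement is a deletion followed by an insertion, which gives $(\varepsilon,0.3\delta)$. Passing to the actual algorithm adds at most $(1+e)\delta/10$. So Algorithm 2 is $(\varepsilon,\delta)$-DP.

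**Step 3: the selected chain ends high.** Assume $M_*\ge M$. The ideal algorithm returns $\perp$ with probability at most $2^{-\beta}$. Otherwise its tuple has the exchangeable law $Q=e^{-S/2}/\Lambda$, under which we now take expectations.

The divergence of $Q$ from the unweighted chain law is nonnegative, so $\mathbb E\log W\ge\log\Lambda\ge\beta\log M_*$. By (11),
$$\log W\le\beta\log M_*+L(1+\log\beta)-\tfrac12\sum_{j=1}^{\beta-1}\Delta(x_j).$$
Hence some $j\in[\beta/2,\beta-1]$ has $\mathbb E\Delta(x_j)\le CL\log\beta/\beta$.

The entropy of $Q$ is at most $\beta\log n$, so $\mathbb ES\le2\beta L$. By exchangeability, $x_j$ is the mean of $j$ of the $\beta$ chosen records, drawn without replacement. Thus $\mathbb E\|x_j-x_\beta\|^2\le\mathbb ES/(\beta j)\le4L/\beta$. Now (5) gives
$$\mathbb E\Delta(x_\beta)\le CL\log\beta/\beta.\tag{13}$$

**Step 4: the last mean-shift step.** Fix $x=x_\beta$ and let $y=x+Z/\sqrt\beta$. Let $V=\sum_iw_i(y)\|X_i-m(y)\|^2$ and $\kappa=\mathrm{KL}(w(y)\|w(x))$. Writing $\mathrm{Ent}$ for Shannon entropy, every point $x'$ satisfies
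$$\log f(x')=\mathrm{Ent}(w(y))-\tfrac12V-\tfrac12\|x'-m(y)\|^2+\mathrm{KL}(w(y)\|w(x')).$$
Using this at $x'=x$ and $x'=\hat x$ gives
$$V\le2\big(L+\Delta(x)+\kappa\big),\qquad\Delta(\hat x)\le\Delta(x)+\kappa+\tfrac12\|\hat x-m(y)\|^2.$$
The trace of the Jacobian of $m$ at $y$ is $V$. So (4) and Gaussian integration by parts give $\mathbb E_Z\kappa\le\mathbb E_ZV/\beta$. It follows that $\mathbb E_Z\kappa\le2(L+\Delta(x))/(\beta-2)$. With (13),
$$\mathbb E\Delta(\hat x)\le CL\log\beta/\beta+d\varsigma^2/2.$$
Apply Markov's inequality at level $0.005$, and use $f(\hat x)/M_*\ge1-\Delta(\hat x)$. The total failure probability is at most $0.005+2^{-\beta}+\delta/10\le0.01$. ∎
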